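\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\PROB}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[The fewest density evaluations]{The acceptance-complement method\\ with the fewest density evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Devroye showed that the acceptance-complement method generates, in uniformly bounded time, a random variate from any log-concave density specified by a mode and a black box. His algorithm uses a partition into $16$ intervals and spends $n+15$ density evaluations on $n$ variates. He asked for the smallest partition that works. We show that the answer is five if the break points are chosen sequentially, and six if they are fixed and symmetric about the mode, as his are. We also determine the exact worst-case cost of large batches. For all sufficiently large $n$, one can generate $n$ independent exact variates in linear time with $n+1$ evaluations, set-up included, and no algorithm can do with fewer.
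\end{abstract}

\keywords{Random variate generation, acceptance-complement method, log-concave distributions, black-box algorithms, worst-case complexity, lower bounds}
\subjclass[2010]{65C10, 65C05, 68Q17}

\maketitle

\section{The acceptance-complement method and its cost}\label{intro}

Let $f$ be a density on $\RR$, let $G=\{(x,t):0<t\le f(x)\}$, and write $|\cdot|$ for Lebesgue measure. In geometric form, the acceptance-complement method of Kronmal and Peterson \cite{KP1,KP2} rests on two disjoint planar sets $R$ and $D$ with the following properties.
\begin{itemize}
\item[(i)] $R\subseteq G\subseteq R\cup D$ up to null sets, and the area $A=|D|$ is known and at most one.
\item[(ii)] Uniform points in $R$ and in $D$ can be generated in bounded time.
\end{itemize}
Throughout, a uniform $[0,1]$ random variate, an arithmetic operation or comparison of real numbers, and an elementary function each cost one time unit.

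\begin{algorithm}[H]
\caption{The acceptance-complement method in geometric form}\label{AC}
\begin{algorithmic}[1]
\State draw $U$ uniformly from $[0,1]$
\If{$U\le A$}
\State draw $(X,V)$ uniformly from $D$
\State \textbf{if} $V\le f(X)$ \textbf{then} return $X$ and halt
\EndIf
\State draw $(X,V)$ uniformly from $R$ and return $X$
\end{algorithmic}
\end{algorithm}

Line 4 contributes density one on $G\setminus R$. The remaining probability is $|R|$, so the final point is uniform in $G$, and $X$ has density $f$. The lengths $r(x)$ and $q(x)$ of the vertical sections of $R$ and $D$ satisfy the usual conditions
\begin{equation}\label{squeeze}
0\le r\le f\le r+q,\qquad \int q\le 1 .
\end{equation}

Greaves \cite{Gr1} recently used the method to obtain extended one-liners, in the sense of \cite{D96}, for the gamma, Poisson and binomial laws. Devroye \cite[Theorem 1]{D26} then proved a universal result: a single acceptance-complement algorithm, given a mode $m$ and a black box for $f$, handles every log-concave density in uniformly bounded time. It tabulates $f$ at $15$ points, which cut the line into $16$ intervals, and calls the black box at most once more per variate. Open problem \#2 of \cite{D26} asks how small the partition can be.

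Let $C(n)$ be the least number $c$ such that some randomized algorithm, given $m$ and the black box, returns $n$ independent variates with density exactly $f$ and never makes more than $c$ evaluations, whatever the log-concave density $f$. An evaluation at $m$ counts like any other. The best bound known to us is Devroye's, $C(n)\le n+15$. We prove the following.
\begin{itemize}
\item[(i)] Five intervals suffice and four do not (Theorems \ref{five} and \ref{four}). In particular, $C(n)\le n+4$ for every $n$, and a single variate costs five evaluations instead of $16$.
\item[(ii)] If the break points must depend on $m$ and $f(m)$ only and be symmetric about $m$, as in \cite{D26}, then the smallest size is six (Theorems \ref{six} and \ref{four}).
\item[(iii)] $C(n)=n+1$ for all sufficiently large $n$ (Theorems \ref{batch} and \ref{lower}). This identity is false for $n=1$.
\end{itemize}

Our algorithms first evaluate $M=f(m)$ and replace $f(x)$ by $f(m+x/M)/M$. So, except in Section \ref{lowersec}, we take $m=0$ and $f(0)=1$.

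\section{A squeeze for log-concave densities}\label{sq}

We describe $R$ and $D$ to the right of the mode. The left side is treated in the same way, and its quantities carry primes. Let $0=s_0<s_1<\dots<s_j$ be the tabulated points, and set
$$
f_i=f(s_i),\qquad \lambda_0=0,\qquad \lambda_i=\frac{\log(f_{i-1}/f_i)}{s_i-s_{i-1}} .
$$
If $f_i=0$, then $\lambda_i=\infty$, and all sets and areas beyond $s_i$ are taken to be empty or zero. By log-concavity, the $\lambda_i$ are nondecreasing, and for $s_{i-1}<x\le s_i$,
$$
r(x):=f_{i-1}e^{-\lambda_i(x-s_{i-1})}\le f(x)\le f_{i-1}e^{-\lambda_{i-1}(x-s_{i-1})}=:Q(x).
$$
Chord bounds of this kind go back to Gilks \cite{Gi}. Over this interval, $R$ is the region under $r$, and $D$ is the region between $r$ and $Q$. Let $r_i$ and $Q_i$ be the integrals of $r$ and $Q$ over the interval. Then $Q_1=s_1$, and
\begin{align}
r_i&\ge (s_i-s_{i-1})\sqrt{f_{i-1}f_i},\label{gm}\\
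r_i&>0.72\,(s_i-s_{i-1})f_{i-1}\quad\text{if } f_i>f_{i-1}/2 .\label{half}
\end{align}
The first is Jensen's inequality. The second holds because $\int_0^12^{-x}\,dx=1/\log4>0.72$.

Beyond $s_j$ we set $r=0$. Two numbers limit the tail of $f$:
$$
T=\frac{f_j}{\lambda_j}\in[0,\infty],\qquad \rho=1-\int_\RR r .
$$
Indeed, suppose that $f_j>0$, and that $f(s_j+x)\ge f_je^{-y}$ with $x,y>0$. Then $x\le y/\lambda_j$. Also, $f$ lies above its exponential chord on $[s_j,s_j+x]$ and has mass at most $\rho$ there, so $x(1-e^{-y})\le\mu y$, where $\mu=\rho/f_j$. (This is the argument behind the optimal envelope in \cite[Section VII.2]{D86}.) Hence $x\le\mu y+xe^{-y}$. The last term is at most $ye^{-y}/\lambda_j$, and also at most $\mu y/(e^y-1)\le\mu e^{-y/2}$. We conclude that $x\le\xi(y)$ for each of
$$
\xi(y)=\frac y{\lambda_j},\qquad \xi(y)=\mu y+\frac{ye^{-y}}{\lambda_j},\qquad \xi(y)=\mu y+\mu e^{-y/2}.
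$$
The region $\{(s_j+x,f_je^{-y}):y>0,\ 0<x\le\xi(y)\}$ has area $f_j\int_0^\infty\xi(y)e^{-y}\,dy$. We put the smallest of the three regions in $D$. Its area is
\begin{equation}\label{tau}
\tau=\min\left(T,\ \rho+\frac T4,\ \frac{5\rho}3\right).
\end{equation}
Since $r_j=(f_{j-1}-f_j)/\lambda_j$, we have
\begin{equation}\label{steep}
\tau\le r_j\quad\text{if } f_j\le f_{j-1}/2 .
\end{equation}
The right side contributes $\sum_{i=1}^j(Q_i-r_i)+\tau$ to $A$.

Every piece can be sampled in bounded time without the black box. In the tail, $\xi(y)e^{-y}$ is proportional to a mixture of at most two scaled gamma densities with shape one or two. If $Y$ has this law and $U$ is uniform, then $(s_j+U\xi(Y),f_je^{-Y})$ is uniform in the region. The pieces of $r$ are truncated exponentials, obtained by inversion. After a shift, a nonzero piece of $Q-r$ is proportional to $e^{-\alpha x}(1-e^{-\beta x})$ on an interval, with $\alpha\ge0$ and $0<\beta\le\infty$. This is an explicit log-concave function with explicit mode and integral, so the theorem of \cite{D26} quoted above applies to it. In the next two sections, it thus remains only to check that $A\le1$.

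\section{Five intervals suffice}

\begin{theorem}\label{five}
There is an acceptance-complement algorithm, valid for every log-concave density on $\RR$ with known mode and running in uniformly bounded time, whose table consists of the values of $f$ at four points, one of which is the mode. Each variate requires at most one further evaluation of $f$.
\end{theorem}

\begin{proof}
Evaluate $u=f(-1/2)$ and $v=f(1/2)$. After a reflection, $u\le v$. Set $\rho_0=1-r_1-r_1'$. If $v=0$ or $\rho_0=0$, then $f$ is uniform on $[-1/2,1/2]$ and we are done. Otherwise, the fourth point is
$$
s_2=\frac12+d,\qquad d=\frac{7\rho_0}{8v}.
$$
We claim that $\tau\le r_2$. If $f_2\le v/2$, this is \eqref{steep}. If not, \eqref{half} gives $r_2>0.72\,vd>5\rho_0/8$, and so
$\tau\le\frac53(\rho_0-r_2)<\frac58\rho_0<r_2$. Therefore
\begin{equation}\label{A5}
A\le\left(\tfrac12-r_1'\right)+\tau'+\left(\tfrac12-r_1\right)+Q_2 .
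\end{equation}

Assume first that $u>1/2$. By \eqref{half}, $r_1$ and $r_1'$ exceed $0.36$, so $\rho_0<0.28$. As $Q_2\le vd$, we obtain
$$
A\le\rho_0+\frac53\rho_0+\frac78\rho_0=\frac{85}{24}\rho_0<1 .
$$

Assume next that $u\le1/2$. Then $\tau'\le r_1'$ by \eqref{steep}, and in view of \eqref{A5} it suffices to show that $Q_2\le r_1$. Put $z=\sqrt v$. By \eqref{gm}, $r_1\ge z/2$, and hence $vd\le7(2-z)/16$. Moreover, $\lambda_1=4\log(1/z)\ge4(1-z)$. Now $Q_2=v\int_0^de^{-\lambda_1x}\,dx$, and $y/(1-e^{-y})\ge1+y/2$ for $y>0$. Thus,
$$
\frac1{Q_2}\ge\frac1{vd}+\frac{\lambda_1}{2v}
\ge\frac{16}{7(2-z)}+\frac{2(1-z)}{z^2}
=\frac2z+\frac{2(22z^2-35z+14)}{7z^2(2-z)} .
$$
The quadratic has discriminant $-7$ and is positive. So $Q_2\le z/2\le r_1$.
\end{proof}

The set-up, in the original coordinates, is summarized below.

\begin{algorithm}[H]
\caption{A five-interval generator for a log-concave density $f$ with mode $m$}
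\begin{algorithmic}[1]
\State evaluate $M=f(m)$ and $f(m\pm1/(2M))$
\State let $S\in\{-1,1\}$ maximize $f(m+S/(2M))$, and write $h(x)=f(m+Sx/M)/M$
\State $u\gets h(-1/2)$, \ $v\gets h(1/2)$, \ $\rho_0\gets1-\int_0^{1/2}(u^{2x}+v^{2x})\,dx$
\State \textbf{if} $v\rho_0=0$ \textbf{then} return $m+(U-1/2)/M$, with $U$ uniform on $[0,1]$, and halt
\State evaluate $h$ at $s_2=1/2+7\rho_0/(8v)$
\State form $R$ and $D$ for $h$ from the points $-1/2,\,0,\,1/2,\,s_2$ as in Section \ref{sq}
\State run Algorithm \ref{AC} for $h$ and return $m+SX/M$
\Comment{repeat this line for more variates}
\end{algorithmic}
\end{algorithm}

\section{A fixed partition into six intervals}

The last break point in Theorem \ref{five} depends on the shape of $f$. One more interval removes this dependence.

\begin{theorem}\label{six}
For the break points $m$, $m\pm1/(4f(m))$ and $m\pm3/(4f(m))$, the squeeze of Section \ref{sq} has $A\le1$ for every log-concave density with mode $m$.
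\end{theorem}

\begin{proof}
Call the right side \emph{light} if $\tau\le r_2$, and similarly for the left side. Put $v=f(1/4)$. Since $Q_2\le v/2\le2r_1$, a light side contributes at most $1/4+r_1\le1/2$ to $A$. We may therefore assume that the right side is not light. Then $v>0$ and, by \eqref{steep}, $\omega:=f(3/4)/v>1/2$. From $\lambda_1\le\lambda_2$ we get $v^2\ge\omega$. So $v>0.7$, and \eqref{gm} and \eqref{half} give $r_1>0.2$ and $r_2>0.25$.

If the left side were not light either, the same bounds would hold there. We would then have $\rho<0.1$ and $\tau<1/6<r_2$, a contradiction. So the left side contributes at most $1/4+r_1'$. Set $\rho_1=1-r_1-r_2$. Then $\rho\le\rho_1-r_1'$, and \eqref{tau} yields
\begin{equation}\label{A6}
A\le Q_2+2\rho_1-\frac12+\min\left(\frac T4,\frac{2\rho_1}3\right).
\end{equation}

Let $1/2<\omega\le3/4$. The concave function $2-9\omega/4+\log\omega$ is positive at $1/2$ and at $3/4$, and hence in between. Thus,
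$$
2r_2-\frac T4=\frac{v(2-9\omega/4)}{2\log(1/\omega)}\ge\frac v2 .
$$
Substituting this in \eqref{A6}, we find
$$
A-1\le\left(\frac12-2r_1\right)-\left(\frac v2-Q_2\right)
=2\int_0^{1/4}\left(1-e^{-\lambda_1x}\right)\left(1-v-ve^{-\lambda_1x}\right)dx\le0,
$$
because $v+ve^{-\lambda_1x}\ge v+v^2>1$ on $[0,1/4]$.

Finally, let $\omega>3/4$. Then $v>0.866$, and \eqref{gm} gives $r_1>0.23$ and $r_2>0.433v$. By \eqref{A6},
$$
A\le\frac v2+\frac83(0.77-0.433v)-\frac12<1.554-0.654v<1 .
$$
This completes the proof.
\end{proof}

\section{Four intervals do not suffice}

A \emph{rule with $j$ intervals} evaluates $f$ at the mode and then at $j-2$ further points, each of which may depend on the values already seen. It \emph{works} if every table that can arise admits functions $r$ and $q$ satisfying \eqref{squeeze} for all log-concave densities with that mode and that table. We place no restriction on the form of $r$ and $q$.

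\begin{theorem}\label{four}
No rule with four or fewer intervals works.
\end{theorem}

A set of break points that contains $m$ and is symmetric about $m$ defines an even number of intervals. So Theorem \ref{four} shows that both Theorem \ref{five} and Theorem \ref{six} are optimal.

\begin{proof}
Define the \emph{gap} of a family of densities as $\int(\sup f-\inf f)$. By \eqref{squeeze}, it suffices to answer the two evaluations after $f(0)=1$ so that the densities consistent with the answers have gap greater than one.

Consider the log-concave densities with maximum one that equal one on a given closed interval, the \emph{plateau}, which contains $0$ and has length $1-p$, where $0<p\le1$. For $0<t<1$, a truncated exponential of mass $p$ attached to either end of the plateau can end at height $t$, at distance $p\log(1/t)/(1-t)$. Integrating over $t$, we see that $\sup f$ has integral at least $p\pi^2/6$ on each side of the plateau. As $\inf f=0$ there,
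\begin{equation}\label{gap1}
\text{gap}\ge p\pi^2/3 .
\end{equation}
Now require in addition that $f$ vanish at all distances greater than $z$ beyond one specified end, where $0\le z\le p$. On that side, $\sup f=1$ and $\inf f=0$ over a length $z$. On the other side, $\sup f$ still has integral at least $p\pi^2/6$. There, a mass $p-z$ can be laid out either uniformly or exponentially, so $\inf f$ has integral at most $(1-1/e)(p-z)$. Hence,
\begin{equation}\label{gap2}
\text{gap}\ge z+\frac{\pi^2}6p-\left(1-\frac1e\right)(p-z)>p+1.6z .
\end{equation}

By symmetry, let the first of the two points be $a>0$. If $a\le2/5$, answer $f(a)=1$. If the last point is within distance $1/4$ of $[0,a]$, answer $1$ again and apply \eqref{gap1} with $p\ge0.35$. Otherwise answer $0$ and apply \eqref{gap2} with $p\ge3/5$ and $z=1/4$. In both cases the gap exceeds one.

If $a>2/5$, answer $f(a)=0$. All densities used below vanish on $(2/5,\infty)$. If the last point is positive, answer $0$ and apply \eqref{gap2} with $p=1$ and $z=0$. Otherwise call it $-c$. There are three cases.

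(i) If $c\le3/5$, answer $1$ and apply \eqref{gap2} with $p\ge2/5$ and $z=2/5$.

(ii) If $3/5<c<\log3$, answer $e^{-c}$. One consistent density is $e^x$ on $(-\infty,0]$. To find others, take the function on $[-c,0]$ that equals one on $[-x_0,0]$ and is exponential from there down to the value $e^{-c}$ at $-c$. As $x_0$ runs through $[0,c)$, its mass $\theta$ runs through $[1-e^{-c},c)$. Whenever $3/5\le\theta\le1$, we complete it to a consistent density by giving it the value one on $(0,1-\theta]$. Comparing these densities with the first one on $(-\infty,-c)$, $[-c,0]$ and $(0,\infty)$ separately, we get
$$
\text{gap}\ge e^{-c}+\left(\min(c,1)-1+e^{-c}\right)+\min(2/5,e^{-c}).
$$
For $c\le1$, this is at least $\log2+1/e>1$, since $c-1+2e^{-c}\ge\log2$. For $c>1$, it equals $3e^{-c}>1$.

(iii) If $c\ge\log3>1.09$, answer $0$. The uniform densities on $[-1,0]$ and $[-3/5,2/5]$ are consistent. So is the truncated exponential density on $[-1.09,0]$ with $f(0)=1$, which stays above $0.8$ because $\log(1/0.8)/0.2>1.09$. Thus $\int\sup f\ge1.4+0.072$. The density $\min(1,e^x)$ on $[-\log(5/2),2/5]$ is consistent as well. Together with the two uniform densities, it shows that $\int\inf f\le1-e^{-3/5}<0.452$. The gap exceeds $1.02$.
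\end{proof}

\begin{remark}
\textsc{open problem \#1.} For break points that depend on $m$ and $f(m)$ only but need not be symmetric, our results show that the smallest size is five or six. We have not decided which.
\end{remark}

\section{Batches without a set-up cost}\label{batchsec}

By Theorem \ref{four}, Algorithm \ref{AC} needs three table values besides $f(m)$. Yet in a large batch, one does not have to pay for them, even in the worst case.

\begin{theorem}\label{batch}
There are absolute constants $n_0$ and $K_0$ with the following property. For every $n\ge n_0$, there is an algorithm that, given a mode of a log-concave density $f$ and a black box for $f$, returns $n$ independent variates with density exactly $f$. On every run, it makes at most $n+1$ evaluations, including the one at the mode, and takes time at most $K_0n$.
\end{theorem}

The idea is that a point lying below an earlier point, and closer to the mode, is known to be under the graph of $f$. The evaluations saved in this way pay for a table, except on a very unlikely event. On that event we return a wrong sample. The error is cancelled on another event, which is also rare, but on which almost the whole budget is still unspent.

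\begin{proof}
With $f(0)=1$ known, we have $n$ evaluations left. It suffices to construct, for each fixed $n\ge n_0$, an algorithm whose time is bounded uniformly in $f$. Linear time then follows by cutting a batch into blocks with sizes in $[n_0,2n_0)$. Set $N=n-1$, $\delta=1/2000$ and $k=160000$, and assume that $N\ge k+2$. Write $x\prec y$ if $x$ lies strictly between $0$ and $y$. We work in
$$
\Omega=\{(x,t,u):0<t\le f(x),\ 0<u<1\},
$$
which has volume one, and we use the inequality \cite{D84}
\begin{equation}\label{env}
f(x)\le\min\left(1,e^{1-|x|}\right).
\end{equation}
Our proposal densities, on $\RR$ and on $\RR\times(0,1)^2$, are
$$
g(x)=\frac{e^{-\sqrt{|x|}}}{4\sqrt{|x|}},\qquad \kappa(x,t,u)=\frac{e^{-|x|/2}}{8\sqrt t}.
$$
Both can be sampled by inversion.

\medskip\noindent
\emph{What one evaluation reveals.} For $y\ne0$, define
$$
b(y)=\begin{cases}
-\operatorname{sign}(y)/2&\text{if }|y|\le1/2\text{ and }f(y)<e^{-2|y|},\\
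y/\max\left(1,\log(1/f(y))\right)&\text{otherwise},
\end{cases}
$$
where $y/\infty=0$. Lemma \ref{box} in the appendix shows that $f(x)\ge1/e$ for $x\prec b(y)$. So for $b=b(y)$, the box
$$
B_b=\{(x,t,u):x\prec b,\ 0<t<1/3,\ 1/2<u<1\}
$$
lies in $\Omega$. Let $W_b$ be the set of sequences in $B_b^n$ whose first point has $|x|>|b|/2$ and $t>1/6$, while all other points have $|x|<|b|/2$ and $t<1/6$. Its volume is $(|b|/24)^n$. For $b\ne0$, let $\nu_b$ be the joint law of the $n$ abscissas of a uniform element of $W_b$. We always have $|b(1/2)|=1/2$, and we write $\nu_*=\nu_{b(1/2)}$.

\medskip\noindent
\emph{The fine table.} This consists of the $k$ values $f(j/8000)$, $0<|j|\le80000$, among which is $f(1/2)$. Let $R$ be the region under the resulting lower staircase. Let $D$ be the region between the lower and upper staircases, together with the region under \eqref{env} for $|x|>10$. We take the product of each with $(0,1)$. Then $R\subseteq\Omega\subseteq R\cup D$ and $|D|\le2/8000+2e^{-9}<\delta$.

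Let $H\subseteq\Omega\cap\{u>\delta\}$ be a known finite union of boxes. With the fine table, a uniform point of $\Omega\setminus H$ costs at most one evaluation. With probability $|D|/(1-|H|)\le1$, draw a uniform point of $D$, and keep it if it is in $\Omega\setminus H$. If no point is kept, draw one uniformly from $R\setminus H$. This is Algorithm \ref{AC} applied to $\Omega\setminus H$.

\medskip\noindent
\emph{The first stage.} We say that $(x',t',u')$ \emph{covers} $(x,t,u)$ if $x\prec x'$, $0<t<t'$ and $\delta<u<1$. A point covered by a point of $\Omega$ is in $\Omega$. A point of a sequence is \emph{new} if no earlier point covers it. Let $\cS$ be the set of sequences of length $N$ with at least $N-k$ new points. This set does not depend on $f$.

\begin{algorithm}[H]
\caption{Generator for $n$ variates with $n$ evaluations when $f(0)=1$}\label{stage1}
\begin{algorithmic}[1]
\State with probability $1/2$ set $Y\gets1/2$; otherwise draw $Y$ from $g$
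\State evaluate $f(Y)$ and set $b\gets b(Y)$
\For{$i=1,\dots,n$}
\State let $H$ be the union of $B_b$ and the set of points covered by one of $P_1,\dots,P_{i-1}$
\State with probability $|H|$, draw $P_i$ uniformly from $H$
\State otherwise, compute the fine table if absent, and draw $P_i$ uniformly from $\Omega\setminus H$
\If{$i\le N$ and $N-k$ of the points $P_1,\dots,P_i$ are new}
\State compute the fine table if absent, return a draw from $\nu_*$, and halt
\EndIf
\EndFor
\State \textbf{if} $(P_1,\dots,P_n)\in W_b$ \textbf{then} run Algorithm \ref{stage2}, which may return a sample and halt
\State return the abscissas of $P_1,\dots,P_n$
\end{algorithmic}
\end{algorithm}

Ignore line 11 for the moment. Line 6 produces only new points, and no run produces more than $N-k$ new points. So there are at most $1+k+(N-k)=n$ evaluations. If the loop were never interrupted, then given $Y$, the $P_i$ would be independent and uniform in $\Omega$. It is interrupted exactly when the first $N$ of these points form a sequence in $\cS$. Let $\sigma$ be the projection on the abscissas of Lebesgue measure on $\cS\cap\Omega^N$. Writing $\|\cdot\|$ for total mass and identifying densities with measures, we see that the output has law
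\begin{equation}\label{law1}
f^{\otimes n}-\sigma\otimes f+\|\sigma\|\,\nu_* .
\end{equation}

A sequence in $W_b$ has only one new point, and all its points come from line 5. So, given $Y$, the condition in line 11 holds with probability $(|b|/24)^n$. When it holds, the pending output has law $\nu_b$, and \emph{only $f(Y)$ has been evaluated}.

\medskip\noindent
\emph{The second stage.} Call a sequence $(x_i,t_i,u_i)_{i\le N}$ in $\Omega^N$ \emph{tight} if $t_i>f(x_j)$ whenever $x_i\prec x_j$. All points of a tight sequence are new, so it belongs to $\cS$. For distinct nonzero $x_1,\dots,x_N$, set
$$
\Delta_i=f(x_i)-\max_{j:\,x_i\prec x_j}f(x_j),\qquad \Phi(x)=\prod_{i=1}^N\Delta_i,\qquad \Psi(x)=\frac{\Phi(x)}{\prod_{i=1}^Ng(x_i)},
$$
where an empty maximum is zero. Integration over the $t_i$ and $u_i$ shows that the tight sequences contribute the density $\Phi$ to $\sigma$. Write $\sigma=\sigma_1+\Phi$. The \emph{leader} of $x$ is the first index $i$ that maximizes $|b(x_i)|$, and $\ell(x)$ denotes $b(x_i)$ for that index. If $\Phi(x)>0$, then $\ell(x)\ne0$.

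\begin{algorithm}[H]
\caption{The correction step, run with fresh random variates}\label{stage2}
\begin{algorithmic}[1]
\State draw $Z$ from $g$; if $Y=1/2$, draw $J$ uniformly from $\{1,2\}$, and otherwise set $J\gets3$
\If{$J=1$}
\State draw $P'=(x_i,t_i,u_i)_{i\le N}$ from $\kappa^{\otimes N}$ conditioned on $\cS$, and let $\varepsilon_N=\kappa^{\otimes N}(\cS)$
\If{$P'\in\Omega^N$ and $P'$ is not tight}
\State $\alpha_1\gets4\cdot48^n\,\varepsilon_N\,f(Z)\big/\big(g(Z)\prod_i\kappa(P_i')\big)$
\State with probability $\alpha_1$, return $(x_1,\dots,x_N,Z)$ and halt
\EndIf
\ElsIf{$J=2$}
\State draw $x_1,\dots,x_N$ independently from $g$, and set $\alpha_2\gets4\cdot48^n\,\Psi(x)$
\State with probability $\alpha_2$, return a draw from $\nu_{\ell(x)}$ and halt
\Else
\State draw $I$ uniformly from $\{1,\dots,N\}$ and set $x_I\gets Y$
\State draw the other $N-1$ coordinates of $x$ independently from $g$
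\If{$I$ is the leader of $x$}
\State $\alpha_3\gets2N\,(24/|\ell(x)|)^n\,\Psi(x)\,f(Z)/g(Z)$
\State with probability $\alpha_3$, return $(x_1,\dots,x_N,Z)$ and halt
\EndIf
\EndIf
\end{algorithmic}
\end{algorithm}

Lemma \ref{alpha} in the appendix shows that $\alpha_1,\alpha_2,\alpha_3\le1$ for all $f$, once $n$ exceeds an absolute constant.

\medskip\noindent
\emph{The output law.} Each of the cases $J=1$ and $J=2$ is entered with probability $48^{-n}/4$, with a pending output of law $\nu_*$. The case $J=3$ is entered with $Y\in dy$ and $I=i$ with probability $(|b(y)|/24)^ng(y)\,dy/(2N)$, with a pending output of law $\nu_{b(y)}$. Given $Y$, Algorithm \ref{stage2} is independent of the pending output. Multiply these probabilities by the proposal densities and by $\alpha_J$, and recall that each $x$ has exactly one leader. The three cases then add to \eqref{law1} the signed measures
$$
\sigma_1\otimes f-\|\sigma_1\|\,\nu_*,\qquad
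\int\Phi(x)\,\nu_{\ell(x)}\,dx-\|\Phi\|\,\nu_*,\qquad
\Phi\otimes f-\int\Phi(x)\,\nu_{\ell(x)}\,dx .
$$
Their sum is $\sigma\otimes f-\|\sigma\|\,\nu_*$. Hence the output has law $f^{\otimes n}$.

\medskip\noindent
\emph{The cost.} Algorithm \ref{stage2} may use $N$ evaluations. This is clearly enough when $J=2$, and also when $J=3$, since $f(Y)$ is known. When $J=1$, one evaluation goes to $f(Z)$, so the test in line 4 must be done with $N-1$. Examine the points in order of decreasing $|x_i|$. Skip the evaluation at $x_i$ if $t_i\le f(x_j)$ for some already evaluated $x_j$ with $x_i\prec x_j$, for then $P_i'\in\Omega$. If some point is skipped, the sequence is not tight, and membership in $\Omega^N$ is settled by at most $N-1$ evaluations. If we reach the last point and neither it nor any earlier point can be skipped, then $P'$ is tight or outside $\Omega^N$. The test fails either way, so the last evaluation is omitted.

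Finally, membership in $\cS$ depends only on the signs of the $x_i$, the ranks of the $|x_i|$ and of the $t_i$, and the events $u_i>\delta$. Under $\kappa^{\otimes N}$, this pattern takes finitely many values with known probabilities, and it is independent of the order statistics of the $|x_i|$ and the $t_i$. So $\varepsilon_N$ is a finite sum, and line 3 is carried out by drawing a pattern in $\cS$ and then filling in the values. The sets $H$ and $R\setminus H$ are unions of a bounded number of boxes. For fixed $n$, every step therefore takes bounded time.
\end{proof}

The constants $n_0$ and $K_0$ are effective but enormous. Theorem \ref{batch} identifies the exact complexity of the problem. For actual simulation, one should use Theorem \ref{five} or Theorem \ref{six}.

\begin{remark}
\textsc{related methods.} Saving evaluations with the help of earlier points is the principle of adaptive rejection sampling \cite{Gi,GW}; see also \cite{HLD}. It reduces the expected cost, but gives no bound that holds on every run. Removing a small error by a rarely executed routine is familiar in perfect sampling, see, e.g., G\"obel, Liu, Manurangsi and Pappik \cite{GLMP}. There the rare routine may be very expensive, whereas ours must respect the same budget as every other run. Chewi et al.\ \cite{CGLLR} and Ou and Wang \cite{OW} obtain query bounds for a different problem, namely approximate sampling from unnormalized strongly log-concave densities.
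\end{remark}

\section{A lower bound for all generators}\label{lowersec}

We now allow any randomized algorithm, with unlimited computation between evaluations. It is told that $0$ is a mode, but it is not given $f(0)$.

\begin{theorem}\label{lower}
We have $C(n)\ge n+1$ for all $n\ge1$, and $C(1)\ge3$. Consequently, $C(n)=n+1$ for all $n\ge n_0$.
\end{theorem}

\begin{proof}
We run the algorithm on several densities with the same random seed. The first evaluation point $Y_1$ depends on the seed only, so the event $E_\epsilon=\{0<|Y_1|\le2\epsilon\}$ has probability tending to zero as $\epsilon\downarrow0$.

Suppose that $n$ evaluations suffice for $n$ variates. Choose nonzero smooth functions $\phi_1,\dots,\phi_n$, each with integral zero, supported on disjoint closed subintervals of $(0,1)$. If they are small enough in the $C^2$ norm, then for every $e\in\{0,1\}^n$,
$$
f_e(x)=\frac34(1-x^2)_++\sum_{j=1}^ne_j\phi_j(x)
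$$
is a log-concave density with mode $0$. Let $F_j=\{\phi_j>0\}$. Let $\chi(e)$ be the indicator that, on input $f_e(x/\epsilon)/\epsilon$, the output lies in $\prod_j\epsilon F_j$. Since the output is exact,
$$
\mathbb E\sum_e(-1)^{n-\sum_je_j}\chi(e)=\prod_{j=1}^n\int_{F_j}\phi_j>0,
$$
and this number does not depend on $\epsilon$. Outside $E_\epsilon$, the first answer is the same for all $e$, and each later answer depends on at most one $e_j$. For a fixed seed, $\chi$ is then computed by a decision tree of depth at most $n-1$. As is well known \cite{NS}, such a function is a polynomial of degree at most $n-1$ (sum over the leaves), so its alternating sum vanishes. The expectation above is thus at most $2^n\PROB\{E_\epsilon\}$, which is a contradiction for small $\epsilon$.

Next, suppose that two evaluations suffice for one variate. Let $h_1$ and $h_2$ be the uniform densities on $[-1,0]$ and $[0,1]$. Let $h_3$ and $h_4$ vanish on $(-\infty,0)$, equal $e^{-x/2}$ on $[0,1]$, and continue as $e^{-x/2}$ and $e^{1/2-x}$, respectively, until their mass reaches one. All four are log-concave, are supported in $[-2,2]$, and take their maximal value one at $0$. Rescale them by $\epsilon$ as before. Outside $E_\epsilon$, they give the same first answer and so lead to the same second point $Y_2$. The outputs for $h_1$ and $h_2$ differ almost surely, which forces $|Y_2|\le\epsilon$ almost surely outside $E_\epsilon$. But then the outputs for $h_3$ and $h_4$ agree outside $E_\epsilon$. For small $\epsilon$ this is impossible, as the total variation distance between $h_3$ and $h_4$ is positive and unaffected by scaling.
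\end{proof}

\begin{remark}
\textsc{open problem \#2.} For small batches, we have only shown that $n+1\le C(n)\le n+4$ and $3\le C(1)\le5$. What is $C(1)$, and for which $n$ does $C(n)=n+1$ first hold?
\end{remark}

\section{Appendix: Two lemmas for the batch generator}

We use the notation of Section \ref{batchsec}.

\begin{lemma}\label{box}
If $x\prec b(y)$, then $f(x)\ge1/e$.
\end{lemma}

\begin{proof}
In the second case of the definition of $b(y)$, log-concavity gives $f(x)\ge f(y)^{x/y}\ge1/e$. For the first case, let $p=\int_0^\infty f$. We show that
\begin{equation}\label{low}
f(x)\ge e^{-x/p},\qquad0<x<p .
\end{equation}
Since $f\le1$, such an $x$ is interior to the support. Write $f(x)=e^{-s}$, where we may assume that $s>0$. A supporting line of $\log f$ at $x$ has slope $-\lambda$ with $\lambda\ge s/x$, and
$$
p\le\int_0^\infty\min\left(1,e^{-s-\lambda(z-x)}\right)dz=x+\frac{1-s}\lambda .
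$$
As $p>x$, we must have $s<1$. Then $p\le x+(1-s)x/s=x/s$, which is \eqref{low}.

Now let $0<y\le1/2$ and $f(y)<e^{-2y}$; negative $y$ are symmetric. By \eqref{low}, $p\le1/2$. The left side thus has mass at least $1/2$, and the mirror image of \eqref{low} gives $f\ge1/e$ on $(-1/2,0)$.
\end{proof}

\begin{lemma}\label{alpha}
As $n\to\infty$, the numbers $\alpha_1,\alpha_2,\alpha_3$ in Algorithm \ref{stage2} tend to zero, uniformly over $f$ and over the proposals for which they are computed.
\end{lemma}

\begin{proof}
Below, $K$ denotes an absolute constant that may change from line to line. By \eqref{env}, $f\le f^{3/4}\le Kg$, and $\kappa\ge1/(8\sqrt e)>1/14$ on $\Omega$.

We first bound $\varepsilon_N$. Let $L=2/\delta$. Divide the ranges of $|x|$ and of $t$ into $L$ intervals each, equiprobable under $\kappa$ and numbered in increasing order. Together with the sign of $x$, this gives $2L^2$ equiprobable cells. A \emph{diagonal} consists of the cells with a given sign and a given difference of the two indices. There are fewer than $4L$ diagonals.

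Draw $N$ points one by one from $\kappa$. Call a point \emph{exceptional} if $u\le\delta$, or if it falls in the highest cell previously visited on its diagonal. Given the past, this has probability at most $\delta+4L/(2L^2)=1/1000$. A point with $u>\delta$ that falls in a lower cell than one previously visited on its diagonal is covered. So a new point is either exceptional or the first to visit its cell. On $\cS$, therefore, all but at most $k_1=k+2L^2$ points are exceptional. For $N\ge k_1$, the union bound gives
$$
\varepsilon_N\le N^{k_1}1000^{k_1-N}.
$$
Since $48\cdot14=672$, it follows that $\alpha_1\le KN^{k_1}(0.672)^N\to0$.

Next we bound $\Psi$, assuming that $\Phi(x)>0$. The $\Delta_i$ telescope on each side of the mode, so their sum is at most two. By the arithmetic-geometric mean inequality,
\begin{equation}\label{amgm}
\Phi(x)\le(2/N)^N .
\end{equation}
Let $\beta=\min(|\ell(x)|,1/2)$. For all $i$, we have $\Delta_i^{3/4}\le f(x_i)^{3/4}\le Kg(x_i)$. We claim that for all but at most two indices,
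\begin{equation}\label{factor}
\Delta_i^{3/4}\le K\beta^{5/4}g(x_i).
\end{equation}
This is clear if $\beta=1/2$. If $\beta<1/2$, then $|b(x_i)|\le\beta$ for all $i$, and the first case in the definition of $b$ never occurs. There are two kinds of points.
\begin{itemize}
\item[(i)] If $|x_i|\le1/2$, then $f(x_i)\ge e^{-2|x_i|}\ge1/e$, so $b(x_i)=x_i$. Hence $|x_i|\le\beta$, $f(x_i)\ge1-2\beta$ and $g(x_i)\ge\beta^{-1/2}/(4e)$. Apart from the outermost such point on each side, $\Delta_i\le2\beta$, and \eqref{factor} follows.
\item[(ii)] If $|x_i|>1/2$, then $\Delta_i\le f(x_i)\le e^{-|x_i|/\beta}\le e^{-|x_i|}e^{-1/(4\beta)}$. This also implies \eqref{factor}.
\end{itemize}
Write $\Phi=\Phi^{1/4}\Phi^{3/4}$, and use \eqref{amgm} for the first factor and \eqref{factor} for the second. For $N\ge14$ we have $5(N-2)/4\ge n$, so
$$
\Psi(x)\le K^NN^{-N/4}\beta^{5(N-2)/4}\le K^NN^{-N/4}\beta^n .
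$$
As $\beta\le1$ and $\beta\le|\ell(x)|$, both $\alpha_2$ and $\alpha_3$ are at most $K^NN^{-N/4}$, which tends to zero.
\end{proof}

\end{document}
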